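# WHEN CERTIFICATION BREAKS A GOOD POLICY: THE PRICE OF SELF-VALIDATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stability certificate can ruin the policy it protects. Self-validating policy optimization (SVPO) adds a Lyapunov term of order $k$, with coefficient $\eta>0$, to a task critic of order $q<k$. For all integers $0<q<k$, we construct a planar system in which this addition fails even with the exact optimal task critic. At any temperature $\tau\le1$, the Gibbs policy is within $2\tau$ of optimal at $\eta=0$, yet its average cost is $\Theta(\eta^{-q/(k-q)})$ as $\eta\downarrow0$. The known tail and comparator bounds for SVPO therefore have the best possible order in $\eta$. In a second system, we consider all stabilizing corrections that read only the current certificate values and action distribution, and that intervene little below Lyapunov level $\Lambda$. Each drives some near-optimal policy to cost $\Omega(\Lambda^{q/k})$. One bit of memory removes the obstruction. Given coercive cost, bounded one-step growth, and recovery to a fixed state at proportional cost, a randomized handover enforces drift above level $\Lambda$. It multiplies the cost of any exploring policy with finite cycle cost by at most $1+O(\Lambda^{-\gamma})$, for every $\gamma$ below an explicit $\gamma_*$. This exponent is optimal when $\gamma_*<1-q/k$.

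## 1 INTRODUCTION

Certifying a policy can make it much worse. Anonymous (2027), called *the source* below, introduces SVPO for average-cost reinforcement learning with unbounded states. Its policy is a Gibbs distribution whose energy is a task critic plus a higher-order Lyapunov term $\eta\phi_H$. Under the source's assumptions, every $\eta>0$ gives geometric drift. The same term defines Tilt, a correction with minimal statewise KL divergence from a supplied policy.

The source's tail bound deteriorates as $\eta$ decreases, but that bound must cover poor critics. With an accurate critic, one might expect a small $\eta$ to provide the certificate almost for free.

We show that this expectation is false. The critic and the Lyapunov term may favor different ways of returning to small states. Where the two terms have comparable size, their sum can favor a third action that moves outward. The chain then concentrates in a distant region, which we call a *certificate trap*. Decreasing $\eta$ moves the trap outward and makes it harder to leave.

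Our results are as follows.

1. **Sharpness for SVPO.** In one three-action system, every positive coefficient gives cost above any prescribed level, and the cost diverges as $\eta\downarrow0$. This holds for all $\tau\le1$ and all critics whose advantages are within a factor two of the optimal ones (Theorem 1).
2. **A lower bound for local corrections.** In another system, no stabilizing function of the current certificate values and action distribution avoids traps, provided it intervenes little at low levels (Theorem 2). This covers Tilt and threshold switching.
3. **A correction with vanishing price.** Under the regeneration conditions of Assumption R, one bit gives a polynomially vanishing price for exploring candidates with finite cycle cost (Theorem 3). When $\gamma_*<1-q/k$, neither more memory nor full model knowledge improves the worst-case exponent (Theorem 4).

## 2 PRELIMINARIES AND PROBLEM FORMULATION

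### 2.1 Average Cost and the Certificate

Consider an MDP with kernel $\mathsf P$, cost $c\ge0$, initial state $o$, and Lyapunov function $L\ge1$. Write
$$J(\pi)=\limsup_{n\to\infty}\frac1n\mathsf E_o^\pi\sum_{t<n}c(X_t,A_t),\qquad J^*=\inf_\pi J(\pi).$$
Fix integers $0<q<k$, and put $\Delta=k-q$ and $W=L^{q/k}$.

The source assumes a feature $\phi_H\ge0$, a budget $\mathcal D\ge0$, a reference policy $\Pi$, and an $L$-bounded petite set $\mathcal C$ such that
$$\mathsf PL-L\le\phi_H-\mathcal D+b_1\mathbb I_{\mathcal C},\qquad \int\phi_H\,d\Pi-\mathcal D\le-c_0L+b_0\mathbb I_{\mathcal C}.\tag{1}$$
Here $c_0\in(0,1)$. Appendix A recalls its other conditions.

The excess load is $s=\phi_H-\min_a\phi_H$. The source's strongest certificate, CPPI($\infty$), requires constants $\theta_s\ge0$ and $\gamma_s>0$ with
$$\pi(s\ge s_0\mid x)\le\exp\{\theta_s(1+W(x))-\gamma_ss_0\}\quad\text{for all }x\text{ and }s_0\ge0.$$

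We say that a policy has *drift radius* $\Lambda$ if
$$\mathsf E[L(X_{t+1})\mid\text{history through }X_t]\le(1-c_0/2)L(X_t)$$
whenever $L(X_t)\ge\Lambda$ and $X_t\notin\mathcal C$. The source's tail scale $\Lambda_\pi$ is a drift radius, by its Appendix B.3.

### 2.2 Policy Corrections

Let $\nu$ be the base action measure, which is uniform in our examples. Both versions of SVPO use policies of the form
$$\pi_{g,\eta}(da\mid x)\propto\exp\{-[g(x,a)+\eta\phi_H(x,a)]/\tau\}\,\nu(da).\tag{2}$$
Tilt reweights a candidate policy $\varrho$ by $e^{-\eta\phi_H/\tau}$. Thus $\pi_{g,\eta}$ is also the Tilt of $\pi_{g,0}$.

Let $Q^*$ be the optimal relative action value and $A^*=Q^*-\min_aQ^*$. Call a measurable task critic $g$ *accurate* if
$$\tfrac12A^*\le g-\min_ag\le2A^*.\tag{3}$$
A stationary candidate on a finite action set is *$p$-exploring* if it gives every action probability at least $p$ at every state.

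**Definition 1 (Local correction).** A local correction is a map $F$ that turns a candidate $\varrho$ into the policy
$$F\varrho(\cdot\mid x)=F\big(L(x),\phi_H(x,\cdot),\varrho(\cdot\mid x)\big).$$
For fixed $p$, it is *stabilizing* if $F\varrho$ returns to $o$ in finite mean time for every $p$-exploring $\varrho$. It is *$(\delta,\Lambda)$-faithful* if, for these candidates, the total variation distance between $F\varrho(\cdot\mid x)$ and $\varrho(\cdot\mid x)$ is at most $\delta$ whenever $L(x)\le\Lambda$.

## 3 ALGORITHM DESIGN

A faithful correction gives control back as soon as $L$ falls below its threshold. The candidate can then undo the recovery. The following rule, *Handover*, completes every recovery it starts and randomizes the starting time.

**Algorithm 1: Handover**

**Input:** candidate $\varrho$, reference $\Pi$, level $\Lambda\ge1$, exponent $\gamma>0$, and a bit $b=0$. At each time $t$:

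1. If $X_t=o$, set $b=0$.
2. If $b=0$, set $b=1$ with probability $\lambda(X_t)=\min\{1,(L(X_t)/\Lambda)^\gamma\}$.
3. Draw $A_t$ from $\varrho(\cdot\mid X_t)$ if $b=0$, and from $\Pi(\cdot\mid X_t)$ otherwise.

For stationary $\varrho$, this rule is stationary on the state augmented by one bit. Write $T=\min\{t\ge1:X_t=o\}$ and $c_t=c(X_t,A_t)$. A *cycle* starts at $o$ and ends at time $T$.

**Assumption R (Recovery).** There are constants $B,\Gamma>1$ such that:

- $c(x,a)\ge W(x)$ for all $x,a$;
- $L(X_{t+1})\le\Gamma L(X_t)$ almost surely under every action;
- $U(x):=\mathsf E_x^\Pi\sum_{t<T}c_t\le BW(x)$ for all $x$.

Define
$$\gamma_*=\frac{\log(B/(B-1))}{\log\Gamma}.$$
A stationary candidate is *admissible* if its expected cycle cost is finite and
$$h_\varrho:=\sup_x\mathsf E_x^\varrho\sum_{t<T}(J(\varrho)-c_t)_+<\infty.$$
Under Assumption R, every $p$-exploring candidate with finite expected cycle cost is admissible. Moreover, $h_\varrho$ is then bounded in terms of $p$, $B$, and $J(\varrho)$ alone (Appendix A.2).

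## 4 LOWER BOUNDS AND PERFORMANCE GUARANTEES

Section 5 defines the systems. The proofs are in Appendices A–C.

### 4.1 The Additive Certificate

**Theorem 1 (Certificate trap).** *Fix integers $0<q<k$ and $M>0$. There is a deterministic planar system with three actions and $J^*=1+4^q$ that satisfies the source's Assumptions 1–5, with task feature $Q^*$, and has the following property. There are constants $C,\kappa>0$ such that, for every $\tau\in(0,1]$ and every accurate $g$,*
$$J(\pi_{g,0})\le J^*+2\tau,$$
*whereas for every $\eta>0$,*
$$M\max\{1,\eta^{-q/\Delta}\}\le J(\pi_{g,\eta})\le C\max\{1,\eta^{-q/\Delta}\}.\tag{4}$$
*The invariant law of $\pi_{g,\eta}$ puts mass at least $1/2$ on $\{L\ge\kappa\eta^{-k/\Delta}\}$.*

This has three consequences for the source's results.

**Tail scale.** Its equation 26 gives tail scale $O(\eta^{-k/\Delta})$ as $\eta\downarrow0$. Theorem 1 places half the invariant mass at that scale, even when $g=Q^*$.

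**Comparator bound.** Take the exact Gibbs policy with $g=Q^*$. The full critic has error $O(\eta)$ in the $(1+L)$-weighted norm. By equation 5 below, the moment factor in the source's Corollary 3 is $O(\eta^{-k/\Delta})$ at grade one. Their product is $O(\eta^{-q/\Delta})$, which equation 4 attains. The cost thus diverges while the weighted critic error tends to zero.

**Learning the coefficient.** Run SVPO with the single task feature $Q^*$, projecting the task parameters of critic and actor onto $[1/2,2]$. Every iterate then has $J(\pi_t)\ge M$, whatever floor is chosen and whatever $\eta$ is learned. Without the certificate term, every policy in this class is within $2\tau$ of optimal. We make no claim about critics outside equation 3.

### 4.2 All Local Corrections

**Theorem 2 (Lower bound for local corrections).** *Fix integers $0<q<k$. There is a countable two-action system satisfying equation 1 and Assumption R with the following property. Let $\delta=2^{-q-5}$ and $0<p\le\delta/(2q+6)$, and let $\Lambda$ be sufficiently large in terms of $q,k,p$. For every stabilizing, $(\delta,\Lambda)$-faithful local correction $F$, some $p$-exploring candidate $\varrho$ satisfies*
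$$J(\varrho)\le J^*+4^{q+1}p,\qquad J(F\varrho)\ge\tfrac16\Lambda^{q/k}.$$

The order is tight. In this system, switching to $\Pi$ above level $\Lambda$ costs at most $2^q\Lambda^{q/k}$ for every candidate. Knowing that the candidate is near-optimal therefore improves the worst-case guarantee by at most a constant factor.

These candidates satisfy the exploration hypothesis of the source's Proposition 2. Tilt is stabilizing here and is faithful up to $\Lambda=2^{-k}\delta\tau/\eta$. For fixed $\tau$, its worst cost over near-optimal candidates is therefore $\Omega(\eta^{-q/k})$.

### 4.3 Guarantees of Handover

**Theorem 3 (Vanishing price).** *Suppose equation 1 and Assumption R hold, and let $0<\gamma<\gamma_*$.*

*(a) Handover has drift radius $\Lambda$ for every candidate, including one that changes during learning. If $\Pi$ satisfies CPPI($\infty$) and $\phi_H\le C_\phi(1+L)$, then Handover satisfies CPPI($\infty$), with constants independent of the candidate and the bit.*

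*(b) For every admissible candidate,*
$$(1-\kappa\Lambda^{-\gamma})\,J(\mathrm{Handover})\le J(\varrho).$$
*The constant $\kappa$ depends only on $q,k,\gamma,B,\Gamma,L(o)$ and upper bounds for $J(\varrho)$ and $h_\varrho$.*

The systems of Theorems 1 and 2 satisfy these hypotheses. On the candidates used in those lower bounds, Handover adds only $O(\Lambda^{-\gamma})$ to the cost.

**Theorem 4 (Optimality of the exponent).** *Let $B,\Gamma>1$ and $\gamma_*<\gamma\le\Delta/k$. There is a system satisfying equation 1 and Assumption R with these constants, whose optimal policy is admissible, and a constant $\kappa'>0$ such that*
$$J(\pi)\ge J^*+\kappa'\Lambda^{-\gamma}$$
*for every $\Lambda>1$ and every policy $\pi$, with arbitrary memory, that has drift radius $\Lambda$.*

This is optimality over the class of Theorem 3. The example has multiplicative noise and violates the source's Assumption 2, which Theorem 3 does not require.

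## 5 CONSTRUCTIONS

### 5.1 A Planar Switched System

The state is $x=(y,z)\in[1,\infty)\times[0,\infty)$, with $L=y^k+z^k$ and $o=(1,4)$. For a large constant $R$, the actions are:

| Action | Next state | Cost | $\phi_H$ |
|---|---|---|---|
| flush, $\mathsf f$ | $(1,\,4y)$ | $y^q+z^q$ | $4^ky^k$ |
| wait, $\mathsf w$ | $(2y+1,\,0)$ | $y^q+z^q$ | $2^ky^k$ |
| drain, $\mathsf d$ | $(y/2+1,\,0)$ | $(1+R)y^q+z^q$ | $2^{-k}y^k$ |

The feature $\phi_H$ is the exact leading term of $\mathsf PL$. The reference $\Pi$ drains if $y>3$ and flushes otherwise.

Flushing is optimal, although it can raise $L$ for one step. Draining contracts large states but is expensive. Waiting ranks second under both criteria, and it minimizes their weighted sum in a band of scale $\eta^{-1/\Delta}$. For small $\eta$, the chain reaches this band from $o$ only through exploration, so a short simulation may not reveal the trap.

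### 5.2 A Ladder with a Recorded Path

The actions are $\pm1$, and $o$ has level $0$. From $o$, either action stays at $o$ with probability $1/2$, or moves to level $1$ with label $i\ge1$ with probability $2^{-i-1}$. Elsewhere, action $a$ changes the level by $a$, and reaching level $0$ means returning to $o$. A state other than $o$ records its label and all actions taken since the label was drawn.

At level $n$, set $L=2^{kn}$, $c=2^{qn}$, and $\phi_H=\mathsf PL$. The reference always chooses $-1$. A stationary candidate can read the record, whereas a local correction cannot. Theorem 2 does not cover corrections that read the whole state.

### 5.3 A Reset System

The states are $n\ge0$, with $o=0$, $L=\Gamma^n$, and $\phi_H=\mathsf PL$. Put $\omega=\Gamma^{q/k}$ and $\rho=\Gamma^{-\gamma}/\omega$. Action *run* costs $\omega^n$ and moves to $n+1$ with probability $\rho$, otherwise to $0$. Action *reset* costs $B\omega^n$ and moves to $0$. The reference always resets.

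## 6 RELATED WORK

In **unbounded-state RL**, Liu et al. (2022) learn below a threshold and use a stabilizing policy above it. Lu & Chen (2026, Proposition 3.1) bound the loss from switching at level $\Lambda$ by $O(\log\Lambda/\Lambda)$. They assume bounded rewards and a candidate that already satisfies the reference drift inequality. Theorem 2 shows that, with unbounded cost, switching can fail for near-optimal candidates lacking that drift. Theorem 3 obtains a vanishing price without either assumption.

**Combining stabilizing controllers** has known obstructions (Andrieu & Prieur, 2010), and barrier filters can create unwanted stable equilibria (Reis et al., 2021). Closest to Theorem 1, Li et al. (2022) show that a convex combination of two stabilizing linear controllers can be unstable, with one controller chosen after the mixing weight. Our system and its optimal critic are fixed before the coefficient. Every corrected policy is stable, yet the cost diverges at a sharp rate as the coefficient vanishes.

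Among **methods with black-box advice**, Li et al. (2022) also obtain a bounded competitive ratio when the advice is uniformly close to an optimal controller. Bolychev et al. (2025) give a policy wrapper with goal-reaching guarantees. Rutten et al. (2022) show that memory is necessary to benefit from predictions in adversarial smoothed optimization. Theorem 2 is a result of similar spirit for a fixed MDP with a known certificate.

Handover borrows two ideas: **hysteresis** between controllers (Prieur, 2001), and geometrically increasing switching probabilities from **randomized ski rental** (Karlin et al., 1994). Our contribution there is the average-cost guarantee and its matching exponent.

## 7 CONCLUSION

Statewise minimality does not control the long-run price of a certificate. SVPO attains the order of its worst-case bounds even with an exact task critic, and on the ladder system no faithful stabilizing local correction avoids a diverging cost. Under Assumption R, one bit gives admissible candidates a vanishing price. We have not analyzed the convergence of an actor–critic recursion run through Handover.

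## A TECHNICAL ASSUMPTIONS

We use two standard results.

**Geometric drift** (Meyn & Tweedie, 2012, Theorems 14.3.7 and 15.0.1). Suppose a chain is $\psi$-irreducible and aperiodic, the sublevel sets of $L$ are petite, and $\mathsf PL\le L/2+b$. Then it has a unique invariant law $\mu$, with $\mu(L)\le2b$. Also $\mathsf E_xf(X_t)\to\mu(f)$ whenever $|f|/L$ is bounded.

**Renewal reward.** For i.i.d. cycles of finite mean length and nonnegative costs, the average cost is the mean cycle cost divided by the mean cycle length.

### A.1 Conditions for the Three Systems

The source's Assumption 1 is equation 1. Its Assumptions 2–5 require the following.

- **Assumption 2.** For each grade $m$ in use and each $\varepsilon>0$, $\mathsf PL^m\le(1+\varepsilon)(\mathsf PL)^m$ outside a sublevel set, and $\mathsf PL^m$ is bounded on that set. Sublevel sets are petite.
- **Assumption 3.** Actions with bounded load have $\nu$-mass bounded away from zero.
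- **Assumption 4.** The reference chain and the chains under study are irreducible and aperiodic.
- **Assumption 5.** Task components are $O(W)$, $\phi_H=O(L)$, $\mathrm{KL}(\Pi\|\nu)$ is bounded, and the features are linearly independent.

**Planar system.** Every action satisfies $\mathsf PL\le\phi_H+3^ky^{k-1}$, and the reference action has $\phi_H\le L/4+12^k$. Hence equation 1 holds with $\mathcal D=0.9L$, $c_0=1/2$, and a large sublevel set $\mathcal C$. Determinism gives $\mathsf PL^m=(\mathsf PL)^m$.

Two flushes lead to $o$, and a flush at $o$ stays there. For accurate $g$, the flush probability is bounded below on bounded sets. The reference reaches $o$ in bounded time from such sets and stays there. These facts give petiteness, irreducibility, and aperiodicity.

The action set is finite, which gives the coverage and KL conditions. Appendix B.1 shows that $0<Q^*=O(W)$. The positive features $Q^*$ and $\phi_H$ rank the actions differently at $o$, so they are linearly independent.

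For Assumption R, we have $c\ge y^q+z^q\ge W$ and may take $\Gamma=3^k+4^k$. While $\Pi$ drains, $y_t\le3(y_t-2)\le3\cdot2^{-t}y_0$. At most two flushes follow, so $U(x)\le z^q+Cy^q=O(W)$.

**Ladder and reset systems.** Equation 1 holds with $\mathcal D=L$ and $\mathcal C=\{o\}$, taking $c_0=1/2$ and $c_0=1-1/\Gamma$, respectively. The ladder satisfies Assumption R with $\Gamma=2^k$ and $B=1+2^{q-1}$. In the reset system, $U=BW$.

All three references have bounded load, so they satisfy CPPI($\infty$).

### A.2 Exploring Candidates Are Admissible

Let $\varrho$ be $p$-exploring with finite expected cycle cost. Put $J=J(\varrho)$ and $n=\lceil2BJ\rceil$. If $W(x)<J$, then $\mathsf E_x^\Pi T\le U(x)\le BJ$, so $\Pr_x^\Pi(T\le n)\ge1/2$.

Since $\varrho\ge p\Pi$, it follows that $\Pr_x^\varrho(T\le n)\ge p^n/2$. From any start, the expected number of visits to $\{W<J\}$ before $T$ is therefore at most $2np^{-n}$. Only these visits contribute to $h_\varrho$, so $h_\varrho\le2nJp^{-n}$.

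## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Theorem 1

*Proof.* Put $j=1+4^q$ and $K=2\cdot3^qj$, and take $R\ge64K$.

**The optimal critic.** Define $V(x)=jy^q+z^q$ and $Q=c-j+\mathsf PV$. Substitution gives $Q(x,\mathsf f)=V(x)$ and
$$Q(x,\mathsf w)-V(x)=j[(2y+1)^q-1]-4^qy^q\in\big(0,\tfrac K2y^q\big],$$
$$Q(x,\mathsf d)-V(x)=(R-4^q)y^q+j[(y/2+1)^q-1]\in\big[(R-K)y^q,(R+K)y^q\big].$$
Thus $V=\min_aQ$. For every policy, telescoping gives
$$\mathsf E\sum_{t<n}c_t=nj+V(o)-\mathsf EV(X_n)+\mathsf E\sum_{t<n}(Q-V)(X_t,A_t).$$
If the average cost is finite, then $\mathsf EV(X_n)\le j\,\mathsf Ec_n$ is bounded along a subsequence, so that cost is at least $j$. Always flushing attains $j$. Hence $J^*=j$, $Q^*=Q$, and $A^*=Q-V$.

**No certificate term.** Write $G_a=g(x,a)-g(x,\mathsf f)$. Accuracy gives $G_a\ge A^*(x,a)/2$. Each of the two suboptimal actions therefore contributes at most
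$$A^*e^{-A^*/(2\tau)}\le2\tau/e$$
to the expected advantage under $\pi_{g,0}$. The telescoping identity gives $J(\pi_{g,0})\le J^*+2\tau$.

This policy flushes with probability at least $1/3$ everywhere. Thus $\mathsf E_xT\le18$, and the policy is admissible with $h_{\pi_{g,0}}\le18(J^*+2)$.

**Upper bound.** Fix $\eta>0$ and write $\pi=\pi_{g,\eta}$. Its action probabilities are proportional to $e^{-E_a/\tau}$, where $E_a=G_a+\eta\phi_H(x,a)$. Accuracy gives
$$0\le G_{\mathsf w}\le Ky^q,\qquad(R/2-K)y^q\le G_{\mathsf d}\le3Ry^q.$$
A Gibbs law minimizes mean energy minus $\tau$ times entropy, so $\sum_a\pi(a\mid x)E_a\le E_{\mathsf d}+\tau\log3$. Since every $G_a\ge0$, Young's inequality yields
$$\mathsf P_\pi L\le\tfrac14y^k+3^ky^{k-1}+\frac{4R}{\eta}y^q\le\tfrac12L+C_1(1+\eta^{-k/\Delta}),\tag{5}$$
where $C_1$ depends only on $q,k,R$.

The geometric drift theorem gives an invariant law $\mu$ with $\mu(L)\le2C_1(1+\eta^{-k/\Delta})$. By Jensen's inequality, $J(\pi)\le(R+2)\mu(L)^{q/k}$. This proves the upper bound in equation 4.

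**Leaving the trap.** Define $r>0$ by
$$2^{k+\Delta}\eta r^\Delta=R/8,\qquad\text{and let }\mathcal S=\{y\ge r\}.$$
Since $\Delta\le k-1$, we have $4^k-2^k\ge2^{k+\Delta}$. Consequently,
$$E_{\mathsf d}-E_{\mathsf w}\ge(R/2-2K-R/8)y^q\ge4Ky^q\qquad(y\le2r),\tag{6}$$
$$E_{\mathsf f}-E_{\mathsf w}\ge(2^{k+\Delta}\eta y^\Delta-K)y^q\ge4Ky^q\qquad(y\ge r).\tag{7}$$
Leaving $\mathcal S$ requires a flush, or a drain at $y\le2r$. From any state in $\mathcal S$, the one-step exit probability is therefore at most $2e^{-4Kr^q/\tau}$.

**Entering the trap.** If $r\le1$, then $\mathcal S$ is the whole space. Suppose $r>1$. For $y<r$, equation 6 and the bound $E_{\mathsf w}-E_{\mathsf f}\le Ky^q$ give
$$\pi(\mathsf w\mid x)\ge\tfrac13e^{-Ky^q/\tau}.$$
Repeated waiting reaches $\mathcal S$ within $\lfloor r\rfloor$ steps. The values of $y$ visited before entry at least double at each step, so their $q$th powers sum to at most $2r^q$. This path has probability at least $3^{-r}e^{-2Kr^q/\tau}$.

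In stationarity, one-step entries into $\mathcal S$ and one-step exits have equal probability. A union bound over the first $\lfloor r\rfloor$ steps gives
$$\mu(\mathcal S^c)\,3^{-r}e^{-2Kr^q/\tau}\le2r\,e^{-4Kr^q/\tau}.$$
Since $2r3^r\le e^{3r}\le e^{3r^q/\tau}$ and $K\ge30$, we obtain $\mu(\mathcal S^c)\le e^{-r^q/\tau}<1/2$. This proves the claim about invariant mass. It also gives, for every $\eta>0$,
$$J(\pi)\ge\frac{r^q}2=\frac12\left(\frac{R}{2^{k+\Delta+3}\eta}\right)^{q/\Delta}.\tag{8}$$

**Large coefficients.** If $\eta\ge K$, then $E_{\mathsf f}-E_{\mathsf w}\ge3y$ at every state. Hence
$$(1+\log_2y)\,\pi(\mathsf f\mid x)\le2ye^{-3y}\le\tfrac12.$$
The increment of $\log_2y$ is at least $1$ under wait and at least $-1$ under drain. Under flush it equals $-\log_2y$. Its stationary mean is zero because $\mu(L)<\infty$. Thus
$$0\ge1-2\Pr\nolimits_\mu(A=\mathsf d)-\tfrac12.$$
Draining has frequency at least $1/4$, so $J(\pi)\ge R/4$.

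Finally, choose $R\ge4M$ so large that the right side of equation 8 is at least $M$ at $\eta=K$. That expression is then at least $M$ for all $\eta\le K$, and at least $M\eta^{-q/\Delta}$ for all $\eta$. This proves the lower bound in equation 4. $\square$

### B.2 Proof of Theorem 2

*Proof.* In the ladder, every policy satisfies $\Pr(X_{t+1}\ne o)\ge\frac12\Pr(X_t=o)$. It therefore spends at most two thirds of its time at $o$, and pays at least $2^q$ elsewhere. The reference attains this bound, so
$$J^*=\frac{1+2^{q-1}}{3/2}.$$

Let $\mathsf{Up}$ and $\mathsf{Dn}$ be the action laws that choose $+1$ with probabilities $1-p$ and $p$. Off $o$, both $L$ and $\phi_H(x,\cdot)$ depend only on the level. Let $\alpha_n$ be the probability of $+1$ when $F$ receives $\mathsf{Up}$ at level $n\ge1$.

Put $N=\lfloor(\log_2\Lambda)/k\rfloor$. At levels $1,\dots,N$, faithfulness gives $\alpha_n\ge1-2\delta$. At those levels, the corrected version of $\mathsf{Dn}$ moves up with probability at most $2\delta$.

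**Three walk estimates.** Set $\theta=2\delta/(1-2\delta)\le2^{-q-3}$. Optional stopping gives the following for walks with steps $\pm1$.

1. While the upward probability is at least $1-2\delta$, the process $\theta^{\text{level}}$ is a supermartingale. From level $n$, the probability of reaching $0$ during such a period is at most $\theta^n$.
2. Under the same condition, the mean increment is at least $1/2$. From level $n<m$, the expected time to reach $\{0,m\}$ is at most $2(m-n)$.
3. Under uncorrected $\mathsf{Dn}$, the cost contracts in mean by a factor at most $p2^q+2^{-q}\le3/4$. From level $n$, the expected cost before reaching $o$ is at most $4\cdot2^{qn}$.

**The candidate.** If $\alpha_n\ge1-2\delta$ for all $n$, estimate 1 shows that correcting the constant candidate $\mathsf{Up}$ gives a chain that may never return. Since $F$ is stabilizing, there is a first level $m$ with $\alpha_m<1-2\delta$. Faithfulness gives $m>N$. Define
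$$i=(q+2)m,\qquad\ell=\frac{(q+3)m}{2\delta}.$$
Both are integers.

Call a state with label $i$ *locked* unless its record contains $\ell$ consecutive visits to level $m$ at which $+1$ was chosen. Let $\varrho$ use $\mathsf{Up}$ at locked states of level at most $m$, and $\mathsf{Dn}$ everywhere else. This candidate is stationary and $p$-exploring.

**Its own cost.** Given a label other than $i$, one step and estimate 3 bound the expected remaining cycle cost by $2^q+4^{q+1}p$.

Now condition on label $i$. By estimate 2, the initial climb costs at most $2m2^{qm}$ in expectation. From a locked visit to level $m$, the expected cost until the next such visit or the end of the cycle is at most
$$2^{qm}+\max\{2\cdot2^{qm},\,4\cdot2^{q(m+1)}\}\le2^{q+3}2^{qm},$$
by estimates 2 and 3.

Split these visits into blocks of length $\ell$. Each block unlocks the state or ends the cycle with probability at least $(1-p)^\ell$. The expected number of locked visits is therefore at most $\ell(1-p)^{-\ell}$. Since $p\ell\le m/4$, this is at most $\ell e^{m/2}\le\ell2^m$.

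Label $i$ has probability $2^{-(q+2)m-1}$. Its total contribution to the expected cycle cost is thus at most $C_qm2^{-m}$, where $C_q$ depends only on $q$. The mean cycle length is at least $3/2$, so
$$J(\varrho)\le\tfrac23\left(1+2^{q-1}+2\cdot4^qp+C_qm2^{-m}\right)\le J^*+4^{q+1}p$$
for large $\Lambda$. The threshold is independent of $F$, because $m>N$.

**Visits under the correction.** Run $F\varrho$, condition on label $i$, and put $n_0=2^{i+2}$. Cycles are almost surely finite, so every excursion above level $m$ returns to it. There are at least $n_0$ visits to level $m$ unless one of the following occurs.

- The initial climb reaches $0$ first. This has probability at most $\theta$.
- One of the first $n_0$ locked visits is followed by a step down and a fall to $0$ before returning. This has probability at most $n_0\theta^{m-1}\le2^{q+5-m}$.
- An unlocking run starts at one of those visits. This has probability at most $n_0(1-2\delta)^\ell\le2^{2-m}$.

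For large $\Lambda$, these probabilities sum to at most $1/2$. The unconditional expected number $u$ of visits to level $m$ per cycle therefore satisfies
$$u\ge2^{-i-1}\cdot n_0/2=1.$$

**Time at low levels.** We bound the expected time per corrected cycle at levels at most $N$. One step is spent at $o$. By estimate 2, steps at which the candidate proposes $\mathsf{Up}$ contribute at most $2^{-i-1}\cdot2m+2u$.

The remaining low-level steps occur with another label or after unlocking. In both cases, the candidate proposes $\mathsf{Dn}$ for the rest of the cycle. The quantity $\min\{\text{level},N+1\}$ then has mean increment at most $-1/2$ at levels $1,\dots,N$, and it cannot increase at higher levels. The expected number of these steps is at most twice its starting value. They contribute at most $1+2^{-i-1}\cdot2m$.

The total is at most $3+2u\le5u$, while the expected time above level $N$ is at least $u$. By renewal reward, the corrected chain spends at least one sixth of its time where $c>\Lambda^{q/k}$. $\square$

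To apply the theorem to Tilt, note that $0\le\phi_H\le2^kL$. Hence
$$F\varrho(a\mid x)\ge(1-2^k\eta L(x)/\tau)\,\varrho(a\mid x),$$
which gives the stated faithfulness. Tilt moves down with probability at least $p$ at every positive level, and this probability tends to one uniformly as the level grows. Comparison with a positive recurrent birth–death chain shows that it is stabilizing.

## C HANDOVER ANALYSIS AND OPTIMALITY

### C.1 Proof of Theorem 3

*Proof.* (a) If $L(x)\ge\Lambda$, the action is drawn from $\Pi$ regardless of the candidate and the previous bit. Equation 1 gives the required drift, and the certificate of $\Pi$ applies there. If $L(x)<\Lambda$, then $s\le C_\phi(1+\Lambda)$. Increasing $\theta_s$ to at least $\gamma_sC_\phi(1+\Lambda)$ covers these states.

(b) Put $J=J(\varrho)$, $h=h_\varrho$, $\beta=\Gamma^\gamma$, and $B'=\beta/(\beta-1)$. The condition $\gamma<\gamma_*$ is equivalent to $B'>B$.

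**Comparison of cycles.** Generate one cycle of the uncorrected candidate, and define
$$W_t=W(X_t),\quad\lambda_t=\lambda(X_t),\quad S_t=\prod_{j<t}(1-\lambda_j),\quad d_t=S_t\lambda_t=S_t-S_{t+1}.$$
Couple Handover to this cycle until it switches. Given the cycle, it switches at time $t$ with probability $d_t$. Its mean cycle cost $C'$ and mean cycle length $T'$ therefore satisfy
$$C'=\mathsf E\sum_{t<T}[S_{t+1}c_t+d_tU(X_t)],\qquad T'\ge\mathsf E\sum_{t<T}S_{t+1}.$$
Both are finite, because $T'\le C'\le(1+B)\mathsf E\sum_{t<T}c_t$. Renewal reward gives $\mathsf E\sum_{t<T}(c_t-J)=0$. Subtracting this identity yields
$$C'-JT'\le\mathsf E\sum_{t<T}\big[Bd_tW_t-(1-S_{t+1})(c_t-J)\big].$$

We have $1-S_{t+1}=\sum_{j\le t}d_j$, and $d_j$ is determined by $X_0,\dots,X_j$. The Markov property gives
$$\mathsf E\sum_{t<T}(1-S_{t+1})(J-c_t)_+\le h\,\mathsf E\sum_{j<T}d_j.$$
Using $c_t\ge W_t$, we conclude that
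$$C'-JT'\le\mathsf E\sum_{t<T}Z_t,\qquad Z_t=d_t(BW_t+h)-(1-S_{t+1})(W_t-J)_+.\tag{9}$$

**Earlier switches pay for later ones.** Bounded growth gives $\lambda_t\le\beta\lambda_{t-1}$. Summing increments and using $B'-1=1/(\beta-1)$ gives
$$(B'-1)(\lambda_t-\lambda_0)\le\sum_{j<t}\lambda_j.$$
Multiply by $S_t$, and use $S_t\sum_{j<t}\lambda_j\le\sum_{j<t}d_j=1-S_t$. Adding $d_t$ to both sides yields
$$B'd_t-(1-S_{t+1})\le(B'-1)\lambda_0S_t.\tag{10}$$

Set $\bar w=(B'J+h)/(B'-B)$. If $W_t\ge\bar w$, then $BW_t+h\le B'(W_t-J)$. Equation 10 then gives
$$Z_t\le(B'-1)\lambda_0S_tW_t.$$
If $W_t<\bar w$, drop the nonpositive term in $Z_t$ and use $W_t\ge1$ to obtain
$$Z_t\le(B+h)(\bar w^{k/q}/\Lambda)^\gamma S_tW_t.$$
In both cases $Z_t\le\kappa\Lambda^{-\gamma}S_tW_t$, where
$$\kappa=\max\{(B'-1)L(o)^\gamma,\ (B+h)\bar w^{\gamma k/q}\}.$$

Finally, $c_t\ge W_t$ and $U(X_t)\ge W_t$ imply $\mathsf E\sum_{t<T}S_tW_t\le C'$. Equation 9 becomes $(1-\kappa\Lambda^{-\gamma})C'\le JT'$. Dividing by $T'$ proves the claim. $\square$

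### C.2 Proof of Theorem 4

*Proof.* Use the reset system. Since $\gamma>\gamma_*$, we have $\rho\omega=\Gamma^{-\gamma}<1-1/B$. Hence $v:=1/(1-\rho\omega)<B$. For $V(n)=v\omega^n$, substitution gives
$$c+\mathsf PV-V=\begin{cases}(1-\rho)v&\text{under run},\\(B-v)\omega^n+v&\text{under reset}.\end{cases}\tag{11}$$
Every action satisfies $\mathsf PV\le\rho\omega V+v$, so $\mathsf EV(X_t)$ is bounded under every policy. Telescoping equation 11 shows that always running is optimal, with $J^*=(1-\rho)v$. This policy has $\mathsf E_xT=1/(1-\rho)$ for every $x$, so it is admissible.

Let $\pi$ have drift radius $\Lambda$, and put $N=\lceil\log_\Gamma\Lambda\rceil\ge1$. The condition $\gamma\le\Delta/k$ gives $\rho\Gamma\ge1$, so running has $\mathsf PL\ge L$. At every visit to $N$, the policy must therefore reset with conditional probability at least $c_0/2$.

Pass to a sequence of horizons along which the expected frequencies of visits and resets converge at every $n\le N$. Call the limits $\mu_n$ and $\sigma_n$. They satisfy
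$$\mu_0\ge1-\rho,\qquad\mu_{n+1}=\rho(\mu_n-\sigma_n)\quad(n<N),\qquad\sigma_N\ge\frac{c_0}2\mu_N.$$
Solving the recursion gives
$$1-\rho\le\mu_0=\sum_{n<N}\rho^{-n}\sigma_n+\rho^{-N}\mu_N\le\frac2{c_0}\sum_{n\le N}\rho^{-n}\sigma_n.$$
For $n\le N$ we have $\omega^n\ge(\rho\omega)^N\rho^{-n}$. Equation 11 and the bound $\Gamma^N\le\Gamma\Lambda$ now yield
$$J(\pi)-J^*\ge(B-v)\sum_{n\le N}\omega^n\sigma_n\ge\frac{c_0(B-v)(1-\rho)}{2\Gamma^\gamma}\,\Lambda^{-\gamma}.\qquad\square$$
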